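\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Classification aggregation with empty categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals classify $m$ objects into $\rho\ge2$ categories, each individual using every category. For $m>\rho$, an independent and citizen sovereign rule whose outcome also uses every category is known to be essentially a dictatorship. We let the outcome leave up to $t$ categories empty at every profile. For $m>\max\{\rho+t,11t\}$ and $(\rho,t)\ne(4,1)$, we show that the rule is still essentially a dictatorship once at most $3t$ objects and categories in total are set aside. The case $t=0$ is the theorem of Cailloux, Hervouin, Ozkes and Sanver (2024). The bound $3t$ is attained whenever $\rho\ge3t$, and for $\rho\ge3t+2$ the conclusion fails when $\rho\le m<\rho+t$. For $m>\rho+2t$ and $\rho\ge2t+3$, we also characterize these rules by the presence of one individual who alone guarantees that at most $t$ categories are empty.
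\end{abstract}

\section{Introduction}

In the classification aggregation problem of \citet{maniquet}, each individual distributes $m$ objects among $\rho$ categories so that no category is empty, and society has to do the same. A rule is independent when the collective category of an object depends only on the votes on that object. Extending a result of \citet{kasher} for two categories, Maniquet and Mongin prove that for $m\ge\rho\ge3$ independence and unanimity force a dictatorship. \citet{chos} weaken unanimity to citizen sovereignty, under which every object can reach every category. For $m>\rho\ge2$ they find that the rule is essentially a dictatorship: it copies one individual, up to a fixed permutation of the categories. We call this the CHOS impossibility.

The strongest versions of this result that we know of are due to \citet{filmus}. His Theorem 1.14 says that, for $m\ge\rho\ge2$ and $(m,\rho)\ne(2,2)$, an independent rule with surjective outcomes either is essentially a dictatorship or fills every category with an object that never moves. His Theorem 1.1 treats rules that are far from constant on each object and whose outcome is surjective with probability close to one under a symmetric distribution of votes. Such rules are close to an essential dictatorship.

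All these results ask society to use every category, at all profiles or at nearly all of them. Yet a firm that staffs a hundred projects may be willing to drop two or three, whatever the opinions of its managers. We ask how much such a concession helps. The collective outcome may now leave up to $t$ categories empty. Which categories are empty may depend on the profile, and there is no limit on how often this happens.

We prove that, for $m>\max\{\rho+t,11t\}$ and $(\rho,t)\ne(4,1)$, an independent and citizen sovereign rule of this kind is essentially a dictatorship outside at most $3t$ exceptional objects and categories. The bound does not grow with the number of individuals, objects or categories, and it is optimal for $\rho\ge3t$. At $t=0$ we recover the CHOS impossibility. A second theorem applies even when almost half of the categories may be empty. For $m>\rho+2t$ and $\rho\ge2t+3$, it characterizes the independent and citizen sovereign rules, and it shows that none of them is anonymous. In both theorems it is enough that every object can reach $t+2$ categories.

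The model is set up in Section~\ref{sec:notions}. The theorems, and examples that limit their extension, are in Section~\ref{sec:results}. Section~\ref{sec:remarks} discusses related work and the cases that remain open.

\section{Basic notions and notation}\label{sec:notions}

Let $N=\{1,\dots,n\}$ be the set of \emph{individuals}, $P=\{1,\dots,\rho\}$ the set of \emph{categories} and $X$ a set of $m$ \emph{objects}, where $n\ge2$ and $m\ge\rho\ge2$. Fix an integer $t$ with $0\le t\le\rho-2$. The set $\mathcal C$ of \emph{classifications} consists of the surjections from $X$ to $P$, and a \emph{profile} is an element $\bm c=(c_1,\dots,c_n)$ of $\mathcal C^N$.

A \emph{rule} is a mapping $\alpha:\mathcal C^N\to P^X$. It is a \emph{$t$-CAF} if $\alpha(\bm c)$ takes at least $\rho-t$ values for every profile $\bm c$. The classification aggregation functions (CAFs) of \citet{chos} are the $0$-CAFs.

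A rule is \emph{independent} if there are mappings $\alpha_x:P^N\to P$ such that $\alpha(\bm c)(x)=\alpha_x(c_1(x),\dots,c_n(x))$ for all $\bm c$ and $x$. These mappings are unique, since every vector in $P^N$ is the vector of votes on $x$ at some profile. An independent rule is \emph{unanimous} if $\alpha_x(p,\dots,p)=p$ for all $x$ and $p$, \emph{citizen sovereign} if every $\alpha_x$ is onto, and \emph{weakly sovereign} if every $\alpha_x$ takes at least $t+2$ values. Each of these conditions implies the next. A rule is \emph{anonymous} if it is invariant under permutations of the individuals.

A rule is \emph{essentially a dictatorship with at most $k$ exceptions} if there are $d\in N$, a permutation $\pi$ of $P$, and sets $X_0\subseteq X$ and $P_0\subseteq P$ with $|X_0|+|P_0|\le k$, such that at every profile
\[
\alpha(\bm c)(x)=\pi(c_d(x))\qquad\text{whenever } x\notin X_0\text{ and }c_d(x)\notin P_0 .
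\]
The rule \emph{needs} $k$ exceptions if this fails for every smaller number. With no exceptions we have an essential dictatorship in the usual sense. Every rule satisfies the definition with $k=\rho$.

An individual $d$ is a \emph{guarantor} of an independent rule if, for every set $G$ of $t+1$ categories, there is a set $L\subseteq P$ with $1\le|L|\le2t+1$ such that at least $m-|L|+1$ objects $x$ satisfy
\[
\alpha_x(v)\in G\qquad\text{for all }v\in P^N\text{ with }v_d\in L .
\]
A guarantor puts at least $|L|$ objects into categories of $L$, so one of them has the displayed property. Her classification alone therefore ensures that some category of $G$ is used.

\begin{example}[$\alpha_{\mathit{TRI}}$]\label{ex:tri}
Let $t\ge1$ and $\rho\ge3t$, and let $\tau$ be the permutation $(1\,2\,3)(4\,5\,6)\cdots$ of $P$ that has $t$ cycles of length three and fixes the other categories. For every object $x$, put $\alpha_x(v)=\tau(v_1)$ if $v_2=\tau(v_1)$, and $\alpha_x(v)=v_1$ otherwise. The resulting rule $\alpha_{\mathit{TRI}}$ is independent and unanimous. For every $p$ it uses $p$ or $\tau(p)$. Hence it uses all fixed points of $\tau$ and at least two categories of each triple, so it is a $t$-CAF. The table shows two profiles with $n=2$, $t=1$ and $m=\rho=5$.
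\[
\begin{array}{ccccccc}\toprule
\text{object}&c_1&c_2&\alpha_{\mathit{TRI}}(\bm c)&c'_1&c'_2&\alpha_{\mathit{TRI}}(\bm c')\\\midrule
x_1&1&2&2&1&2&2\\
x_2&2&1&2&2&3&3\\
x_3&3&3&3&3&1&1\\
x_4&4&5&4&4&5&4\\
x_5&5&4&5&5&4&5\\\bottomrule
\end{array}
\]
\end{example}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For $m>\max\{\rho+t,11t\}$ and $(\rho,t)\ne(4,1)$, every weakly sovereign and independent $t$-CAF is essentially a dictatorship with at most $3t$ exceptions.
\end{theorem}

\begin{theorem}\label{thm:char}
Let $m>\rho+2t$, and let $\rho\ge2t+3$ or $(\rho,t)=(2,0)$. A weakly sovereign and independent rule is a $t$-CAF if and only if it has a guarantor. The guarantor is then unique.
\end{theorem}

Theorem~\ref{thm:char} is derived from Lemmata~\ref{lem:cover} and~\ref{lem:key}, and Theorem~\ref{thm:main} from Lemmata~\ref{lem:dev} and~\ref{lem:count}. The proofs work with fragments of profiles, for which we need some vocabulary.

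An \emph{array} is a mapping $f:Y\times\prod_{i\in N}V_i\to Q$, where $Y$ is a finite set of objects, $V_i$ is a finite set of votes available to $i$, and $Q$ is finite. An independent rule gives the array $f(x,v)=\alpha_x(v)$, with $Y=X$ and $V_i=Q=P$. A \emph{cell} is a pair $(x,v)$ in the domain of $f$, and its \emph{outcome} is $f(x,v)$. It is \emph{unanimous} if all coordinates of $v$ are equal. Two cells $(x,v)$ and $(y,w)$ are \emph{disjoint} if $x\ne y$ and $v_i\ne w_i$ for all $i$. A \emph{cover} is a set of cells with distinct objects in which each individual $i$ casts each vote in $V_i$ at least once. The \emph{excess} of a set of cells is its size minus its number of different outcomes. Adding a cell raises the excess by $0$ or $1$.

We use two classical theorems on finite bipartite graphs. By Hall's theorem, there is a matching that saturates one side unless some subset of that side has fewer neighbours than elements. By K\H{o}nig's theorem, the largest size of a matching equals the least number of vertices that meet all edges. We also use two elementary facts.
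\begin{itemize}
\item[(F1)] A set with excess greater than $t$ has a subset with excess $t+1$ and size at most $2t+2$. To find it, delete elements until the excess is $t+1$, and then delete those whose outcome occurs only once.
\item[(F2)] A loopless graph with $\nu$ vertices and at most $\varepsilon$ edges has a stable set (a set containing no edge) of size at least $(2\nu-\varepsilon)/3$. Indeed, delete vertices of degree at least two one at a time, say $a$ of them, until only $b$ disjoint edges remain, and then delete one end of each. As $2a+b\le\varepsilon$ and $a+2b\le\nu$, at most $(\nu+\varepsilon)/3$ vertices are deleted.
\end{itemize}

\begin{lemma}\label{lem:cover}
For a weakly sovereign and independent $t$-CAF, every cover has at least $\rho-t$ different outcomes, and every set of pairwise disjoint cells has excess at most $t$.
\end{lemma}

\begin{proof}
Suppose that the outcomes of a cover avoid a set $G$ of $t+1$ categories. By weak sovereignty, each object that is absent from the cover has a cell with outcome outside $G$. Adding these cells gives a profile at which all categories of $G$ are empty, a contradiction. A set of pairwise disjoint cells extends to a set of $\rho$ pairwise disjoint cells. The latter is a cover, so its excess is at most $t$.
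\end{proof}

The next lemma singles out an individual. We state it for arrays because it will be applied both to a rule and to a restriction of a rule.

\begin{lemma}\label{lem:key}
Let $f$ be an array with $|Y|=M$ and $|V_i|=K$ for all $i$, and let $s$ be an integer with $1\le s<K$ and $M\ge K+s$. Assume that $|Q|\ge2t+3$ or $(|Q|,t)=(2,0)$, and that for every $(t+1)$-set $G\subseteq Q$:
\begin{itemize}
\item[(i)] every cover has a cell with outcome in $G$;
\item[(ii)] no $s+1$ pairwise disjoint cells all have outcomes in $G$.
\end{itemize}
Then there is $d\in N$ with the following property. For every $(t+1)$-set $G\subseteq Q$ there is $L\subseteq V_d$ with $1\le|L|\le s$ such that at least $M-|L|+1$ objects $x$ satisfy $f(x,v)\in G$ whenever $v_d\in L$.
\end{lemma}

\begin{proof}
Identify every $V_i$ with one set $V$. Throughout, $G$ and $G'$ denote $(t+1)$-subsets of $Q$. Note that $M>2s$, so $M-s+1>M/2$.

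Let $A\subseteq N$. A vector $a\in V^A$ \emph{forces} $G$ at $x$ if $f(x,v)\in G$ for all $v$ that extend $a$. An \emph{$A$-frame} is a list $S=(S_1,\dots,S_K)$ of vectors in $V^A$ in which each member of $A$ casts each vote exactly once. (For $A=\emptyset$ it consists of $K$ copies of the empty vector.) Let $\Gamma(S,G)$ be the bipartite graph that joins an index $k\in\{1,\dots,K\}$ to an object $x$ when $S_k$ does not force $G$ at $x$. We say that
\begin{itemize}
\item $A$ \emph{secures} $G$ if for no $A$-frame $S$ does $\Gamma(S,G)$ have a matching that saturates the indices;
\item $A$ \emph{controls} $G$ if, for more than $M/2$ objects $x$, some vector in $V^A$ forces $G$ at $x$.
\end{itemize}

\medskip\noindent
\emph{Step 1. If $A$ secures $G$, then for every $A$-frame $S$ there are a set $L$ of indices with $1\le|L|\le s$ and at least $M-|L|+1$ objects at which every $S_k$, $k\in L$, forces $G$. In particular, $A$ controls $G$.}

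Hall's theorem gives a set $L$ with at most $|L|-1$ neighbours in $\Gamma(S,G)$. The other objects are as required, and there are at least $M-K+1\ge s+1$ of them. If $|L|>s$, we combine $s+1$ of these objects with distinct indices in $L$ and with distinct terms of an $(N\setminus A)$-frame. The resulting cells contradict (ii). So $|L|\le s$.

\medskip\noindent
\emph{Step 2. If $A$ does not secure $G$, then $B=N\setminus A$ controls $G$.}

Let $Z$ be the set of objects at which some vector in $V^B$ forces $G$. Take an $A$-frame $S$ for which $\Gamma(S,G)$ has a matching $k\mapsto y_k$ that saturates the indices. Choose the matching so that $Y_0=\{y_1,\dots,y_K\}$ contains as many members of $Z$ as possible.

Fix a $B$-frame $T$ and form a second bipartite graph between indices and objects. Join $l$ to $y_k$ if $f(y_k,S_k,T_l)\notin G$, and join $l$ to $x\notin Y_0$ if $T_l$ does not force $G$ at $x$. Suppose that a matching saturates the indices. Each of its edges supplies a cell with outcome outside $G$. For each unmatched $y_k$, add a cell at $y_k$ that extends $S_k$ and has outcome outside $G$. Every $S_k$ and every $T_l$ occurs in these cells, so they form a cover, contrary to (i).

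Hence there is a set $L$ of $b\ge1$ indices whose set $E$ of neighbours in the second graph has size at most $b-1$. Put $W=Y\setminus(Y_0\cup E)$ and $e=|E\cap Y_0|$. For all $l\in L$,
\begin{equation}\label{eq:block}
T_l\text{ forces }G\text{ at every }x\in W,\qquad f(y_k,S_k,T_l)\in G\ \text{ whenever }y_k\notin E .
\end{equation}
In particular $W\subseteq Z$.

We have $b\le s$. Indeed, at least $M-K+1\ge s+1$ objects lie outside $E$. Choose $s+1$ of them and attach distinct terms of $S$ to them, attaching $S_k$ to $y_k$ whenever $y_k$ is chosen. If $b>s$, we can also attach distinct terms $T_l$ with $l\in L$, and then \eqref{eq:block} contradicts (ii). Thus $r=s+1-b$ is positive, and
\begin{equation}\label{eq:W}
|W|\ge M-K-b+1+e\ge r+e .
\end{equation}

Let $J$ be the set of indices $k$ at which some path $w,k_1,y_{k_1},k_2,y_{k_2},\dots,k$ of $\Gamma(S,G)$ ends, where $w\in W$. Switching the matching along such a path replaces $y_k$ by $w$ in $Y_0$. Since $w\in Z$, the choice of the matching gives $y_k\in Z$ for all $k\in J$. An index $k\notin J$ has no neighbour in $W$, so $S_k$ forces $G$ at every object of $W$.

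Suppose that at least $r$ indices lie outside $J$. Recall that $r+b=s+1\le K$. Form $r$ pairwise disjoint cells $(x,S_k,T_l)$ with $x\in W$, $k\notin J$ and $l\notin L$. Then pair $b$ further indices $k$ with the $b$ indices $l\in L$. For each pair, take the cell $(y_k,S_k,T_l)$ if $y_k\notin E$, and otherwise take $(x,S_k,T_l)$ with an unused $x\in W$. The second case arises at most $e$ times, so \eqref{eq:W} provides enough objects. We obtain $s+1$ pairwise disjoint cells with outcomes in $G$, contrary to (ii). Therefore $|J|\ge K-r+1$, and
\[
|Z|\ge|W|+|J|\ge(M-K-b+1)+(K-r+1)=M-s+1>M/2 .
\]

\medskip\noindent
\emph{Step 3. Call a coalition winning if it secures every $G$. Exactly one of $A$ and $N\setminus A$ is winning, and supersets of winning coalitions are winning.}

Two disjoint coalitions cannot control two disjoint sets, since both sets would be forced at a common object. Suppose that $A$ controls $G$, and let $G'$ be disjoint from $G$. Then $N\setminus A$ does not control $G'$. So $A$ secures $G'$ by Step 2, and controls $G'$ by Step 1.

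The graph on the $(t+1)$-subsets of $Q$ in which disjoint sets are adjacent is connected and has at least two vertices. This is clear if $(|Q|,t)=(2,0)$. If $|Q|\ge2t+3$, it holds because two sets that differ by the exchange of one element have a common neighbour. Consequently, a coalition that controls one set is winning. By Steps 1 and 2, one of $A$ and $N\setminus A$ controls a given set, and so is winning. They are not both winning, as they would control disjoint sets. Finally, control passes to supersets.

\medskip\noindent
\emph{Step 4. Some singleton is winning.}

By Step 3, $N$ is winning and $\emptyset$ is not. Suppose that a minimal winning coalition has at least two members. Split it into nonempty parts $A_0$ and $A_1$, and let $A_2$ be its complement. None of these three sets is winning, so the union of any two of them is. Fix disjoint $(t+1)$-sets $G_0,G_1\subseteq Q$. Read the subscript of $A_h$ modulo $3$ and that of $G_h$ modulo $2$.

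For $h\in\mathbb Z_6$, let $\Lambda_h$ be the set of pairs $(p,q)\in V^2$ such that the vector equal to $p$ on $A_h$ and to $q$ on $A_{h+1}$ forces $G_h$ at more than $M/2$ objects. Let $F_h$ and $F'_h$ be the first and second projections of $\Lambda_h$. For any permutation $\sigma$ of $V$, the pairs $(p,\sigma(p))$ describe an $(A_h\cup A_{h+1})$-frame, so by Step 1 one of them lies in $\Lambda_h$. Thus no permutation maps $F_h$ into $V\setminus F'_h$, which means that
\[
|F_h|+|F'_h|\ge K+1 .
\]
If $(p,q)\in\Lambda_h$ and $(q,q')\in\Lambda_{h+1}$, then at some object the vector equal to $p,q,q'$ on $A_h,A_{h+1},A_{h+2}$ has its outcome in both $G_0$ and $G_1$. This is impossible, so $F'_h$ and $F_{h+1}$ are disjoint, and
\[
|F'_h|+|F_{h+1}|\le K .
\]
Summing both inequalities over $h\in\mathbb Z_6$ gives $6(K+1)\le6K$, a contradiction.

So some $\{d\}$ is winning, and Step 1, applied to a $\{d\}$-frame, completes the proof.
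\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
A rule with a guarantor always uses a category from each $(t+1)$-set, so it is a $t$-CAF. Conversely, given a weakly sovereign and independent $t$-CAF, apply Lemma~\ref{lem:key} to its array with $M=m$, $K=\rho$ and $s=2t+1$. Both (i) and (ii) follow from Lemma~\ref{lem:cover}, because $2t+2$ cells with outcomes in a $(t+1)$-set have excess at least $t+1$. The individual obtained is a guarantor.

Suppose that there are two guarantors, and take disjoint $(t+1)$-sets $G$ and $G'$. A vote of the first guarantor forces $G$ at $m-2t$ or more objects, and a vote of the second forces $G'$ at $m-2t$ or more objects. Since $m>4t$, some object is of both kinds, which is impossible.
\end{proof}

Theorem~\ref{thm:main} is trivial for $\rho\le3t$. In Lemmata~\ref{lem:core}--\ref{lem:count} we therefore assume that
\[
\rho>3t,\qquad m>\max\{\rho+t,11t\},\qquad(\rho,t)\ne(4,1),
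\]
and that $\alpha$ is a weakly sovereign and independent $t$-CAF.

Let $\mathcal F$ be either the set of all cells or the set of unanimous cells. A \emph{core} of $\mathcal F$ is an inclusion-maximal set $\Sigma\subseteq\mathcal F$ of pairwise disjoint cells in which no outcome occurs exactly once. It may be empty. Given a core, call a cell of $\mathcal F$ \emph{residual} if it is disjoint from every cell of $\Sigma$. Let $X'$ be the set of objects absent from $\Sigma$, let $Q$ be the set of categories that are not outcomes in $\Sigma$, and put $M=m-|\Sigma|$ and $K=\rho-|\Sigma|$.

\begin{lemma}\label{lem:core}
For every core $\Sigma$ the following hold.
\begin{itemize}
\item[(a)] $|\Sigma|\le2t$ and $K\le|Q|\le K+t<M$. Residual cells have outcomes in $Q$, and disjoint residual cells have different outcomes.
\item[(b)] Let $w^1,\dots,w^K$ be vectors that differ pairwise in every coordinate, such that all cells $(x,w^k)$ with $x\in X'$ are residual. In the $M\times K$ matrix $(\alpha_x(w^k))$, call a value \emph{private} if it occurs in one column only. At least $m-3t$ rows contain only private values, and on these rows all but at most $t$ columns are constant.
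\end{itemize}
\end{lemma}

\begin{proof}
(a) The excess $j$ of $\Sigma$ is at least $|\Sigma|/2$, and it is at most $t$ by Lemma~\ref{lem:cover}. Moreover $|Q|=K+j$. A residual cell with outcome outside $Q$ could be added to $\Sigma$, and so could two disjoint residual cells with the same outcome.

(b) By (a), two equal entries share a row or a column. A value that occurs in two columns is thus confined to one row. Let $b$ be the number of such values. As $b\le|Q|<M$, at least $M-b\ge1$ rows contain only private values. If $a$ columns are not constant on these rows, there are at least $K+a$ private values. So $K+a+b\le K+t$. This gives $a\le t$ and $M-b\ge m-3t$.
\end{proof}

Say that an individual $d$ is \emph{dominant} if the excess is at most $t$ for every set of cells that has distinct objects, distinct votes of $d$, and at most $t+1$ non-unanimous cells.

\begin{lemma}\label{lem:dev}
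Some individual is dominant.
\end{lemma}

\begin{proof}
First suppose that $m>\rho+2t$. As $\rho>3t$ and $(\rho,t)\ne(4,1)$, we have $\rho\ge2t+3$ or $(\rho,t)=(2,0)$. So Theorem~\ref{thm:char} gives a guarantor $d$. A set of cells with distinct objects and distinct votes of $d$ extends to such a set of size $\rho$. By the definition of a guarantor, the outcomes of the larger set meet every $(t+1)$-set of categories. Its excess is therefore at most $t$, and $d$ is dominant.

Now suppose that $m\le\rho+2t$. Then $t\ge1$ and $\rho\ge9t+1$. Take a core $\Sigma$ of the set of all cells, so that $K\ge7t+1$. Let $V_i$ be the set of the $K$ votes that $i$ does not cast in $\Sigma$. The residual cells form an array $X'\times\prod_iV_i\to Q$, to which Lemma~\ref{lem:key} applies with $s=t+1$. Indeed, $|Q|\ge7t+1\ge2t+3$ and $M\ge K+t+1$. Condition (i) follows from Lemma~\ref{lem:cover}, since adding $\Sigma$ to a cover of this array gives a cover for $\alpha$. Condition (ii) follows from Lemma~\ref{lem:core}(a). Let $d$ be the individual obtained. We first show that $d$ dictates on many objects and categories.

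Choose vectors $w^p\in\prod_iV_i$, for $p\in V_d$, that differ pairwise in every coordinate and satisfy $w^p_d=p$. By Lemma~\ref{lem:core}(b), the matrix $(\alpha_x(w^p))$ has a row $(\varphi(p))_{p\in V_d}$ of private values. In particular $\varphi:V_d\to Q$ is injective. Call $(x,p)\in X'\times V_d$ \emph{bad} if some cell $(x,v)$ with $v_d=p$, residual or not, has an outcome other than $\varphi(p)$. We call such a cell a \emph{witness}.

Suppose that there are $3t+1$ bad pairs with distinct objects and distinct categories. Fix a witness for each, and let $\psi(p)$ be the outcome of the witness for $p$. On these $3t+1$ categories, join $p$ to $q$ when $\psi(p)=\varphi(q)$. By (F2) there is a stable set $I$ of size $t+1$. Then $G=\varphi(I)$ has size $t+1$ and is disjoint from $\psi(I)$. Apply the conclusion of Lemma~\ref{lem:key} to a $(t+1)$-set $G'\subseteq Q\setminus G$. It gives $p'\in V_d$ and a set $X''\subseteq X'$ of at least $M-t\ge2t+2$ objects at which every residual cell with $v_d=p'$ has its outcome in $G'$. Add the following cells to $\Sigma$, in the order listed and at distinct objects.
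\[
\begin{array}{lllll}\toprule
\text{one cell for each}&\text{object}&\text{vote of }d&\text{vote of }i\ne d&\text{outcome}\\\midrule
p\in I&\text{as in the witness}&p&\text{as in the witness}&\psi(p)\\
p\in I&\text{in }X''&p'&w^p_i&\text{in }G'\\
p\in V_d\setminus I&\text{in }X'&p&w^p_i&\text{not in }\varphi(I)\\\bottomrule
\end{array}
\]
The outcomes in the last line are as stated because the values of $\varphi$ are private. The construction takes $K+t+1\le M$ objects of $X'$. It yields a cover with no outcome in $G$, contrary to Lemma~\ref{lem:cover}.

By K\H{o}nig's theorem, at most $3t$ objects and categories meet all bad pairs. Deleting them from $X'$ and $V_d$ leaves sets $X^*$ and $P^*$ such that
\begin{equation}\label{eq:good}
\alpha_x(v)=\varphi(v_d)\qquad\text{for all }x\in X^*\text{ and }v\in P^N\text{ with }v_d\in P^* ,
\end{equation}
where $|X^*|\ge m-5t\ge6t+1\ge3t+4$ and $|P^*|\ge K-3t\ge4t+1\ge2t+3$.

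Suppose that $d$ is not dominant. By (F1), this is shown by a set $\Delta$ of at most $2t+2$ cells with excess $t+1$. Let $u\le t+1$ be its number of non-unanimous cells. Choose $p^*\in P^*$ that $d$ does not cast in $\Delta$, and choose $u+1$ objects of $X^*$ that are absent from $\Delta$. At one of them, add the unanimous cell with vote $p^*$. For each category that $d$ still does not cast, add the corresponding unanimous cell at a new object, keeping the other $u$ chosen objects free. This is possible because $m\ge\rho+u$. We now have $\rho$ cells with at most $\rho-t-1$ different outcomes. Finally, for each non-unanimous cell $(x,v)$ of $\Delta$, use one of the $u$ free objects for the cell in which $d$ votes $p^*$ and everyone else votes $v_d$. By \eqref{eq:good} these cells have outcome $\varphi(p^*)$, which is already present. The result is a cover with at most $\rho-t-1$ different outcomes, contrary to Lemma~\ref{lem:cover}.
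\end{proof}

\begin{lemma}\label{lem:count}
If some individual is dominant, then $\alpha$ is essentially a dictatorship with at most $3t$ exceptions.
\end{lemma}

\begin{proof}
Let $d$ be dominant. Our assumptions give $m\ge8t+2$. Call a category $p$ \emph{regular} if $\alpha_x(p,\dots,p)$ takes one and the same value for at least $2t+2$ objects $x$, and in that case let $\varphi(p)$ be such a value. Apply Lemma~\ref{lem:core}(b) to a core of the unanimous cells and to the $K\ge\rho-2t$ unanimous vectors absent from that core. As $m-3t\ge2t+2$, it shows that at most $3t$ categories are irregular.

Let $R$ contain exactly one regular category from each nonempty fibre of $\varphi$, and extend $\varphi|_R$ to a permutation $\pi$ of $P$. Call $(x,p)\in X\times R$ \emph{bad} if some cell $(x,v)$ with $v_d=p$, again called a witness, has an outcome other than $\varphi(p)$. Take a maximum matching of bad pairs, and let $E$ be its set of categories. By K\H{o}nig's theorem, $|E|$ objects and categories meet all bad pairs. Together with $P\setminus R$, they are a valid set of exceptions for $d$ and $\pi$. It remains to show that $|E|+|P\setminus R|\le3t$.

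Suppose otherwise, and choose $D\subseteq E\cup(P\setminus R)$ of size $3t+1$ that contains all irregular categories. We reserve some cells, all at distinct objects. For $p\in D\cap E$, reserve a witness at the object matched to $p$, and call its outcome $\psi(p)$. Then treat the irregular categories $p$ in turn. At most $6t$ objects have been reserved before $p$ is treated, so at least $2t+2$ are free. As $p$ is irregular, two free objects give different outcomes to $(p,\dots,p)$. Reserve these two cells, and call their outcomes $\varphi(p)$ and $\psi(p)$. Now $\varphi$ is defined on all of $P$, and $\psi(p)\ne\varphi(p)$ wherever $\psi$ is defined.

Put $j=\rho-|\varphi(P)|$. At most $2j$ categories share their $\varphi$-value with another category. Let $D_1$ consist of the members of $D$ that do not, so that $|D_1|+2j\ge3t+1$. A regular category outside $R$ does share its value, and hence $\psi$ is defined on $D_1$. On the vertex set
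\[
U=\varphi(D_1)\cup\bigl(P\setminus\varphi(P)\bigr),\qquad|U|=|D_1|+j,
\]
join $\varphi(p)$ to $\psi(p)$ for each $p\in D_1$ with $\psi(p)\in U$. There are at most $|D_1|$ edges. Since $(2|U|-|D_1|)/3=(|D_1|+2j)/3>t$, fact (F2) gives a stable set $G$ of size $t+1$.

Let $I=\{p\in D_1:\varphi(p)\in G\}$, so that $|I|\le t+1$. Define $\chi=\psi$ on $I$ and $\chi=\varphi$ on $P\setminus I$. For $p\in I$ we have $\chi(p)\notin G$ because $G$ is stable. For $p\notin I$ we have $\chi(p)\notin G$ because $\varphi(p)\in U$ only when $p\in D_1$. So $\chi$ takes at most $\rho-t-1$ values. As in (F1), some $P'\subseteq P$ satisfies $|P'|\le2t+2$ and $|P'|-|\chi(P')|=t+1$.

For each $p\in P'$ we choose a cell in which $d$ votes $p$ and the outcome is $\chi(p)$. If $p\in I$ or $p$ is irregular, we take the reserved cell with that outcome. For each remaining $p$ we then take a unanimous cell at an object not yet chosen. This is possible because $2t+2$ objects qualify and at most $2t+1$ have been chosen. The chosen cells have distinct objects, distinct votes of $d$ and excess $t+1$, and at most $|I|\le t+1$ of them are non-unanimous. This contradicts the dominance of $d$.
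\end{proof}

Lemmata~\ref{lem:dev} and~\ref{lem:count} together prove Theorem~\ref{thm:main}. Under unanimity the permutation disappears, which gives a counterpart of the theorem of \citet{maniquet}.

\begin{corollary}
For $m>\max\{\rho+t,11t\}$ and $(\rho,t)\ne(4,1)$, every unanimous and independent $t$-CAF satisfies the conclusion of Theorem~\ref{thm:main} with $\pi$ equal to the identity.
\end{corollary}

\begin{proof}
Since $m>3t$, some object $x$ is not exceptional. For every non-exceptional category $p$ we then have $\pi(p)=\alpha_x(p,\dots,p)=p$. The other values of $\pi$ play no role.
\end{proof}

\begin{corollary}
For $m>\rho+2t$ and $\rho\ge2t+3$, no weakly sovereign and independent $t$-CAF is anonymous.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:char} there is exactly one guarantor. Under anonymity every individual would be one.
\end{proof}

We now show how little room there is in the two theorems.

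\begin{proposition}\label{prop:sharp}
Let $t\ge1$. In each of the following cases there is an independent $t$-CAF with the stated properties.
\begin{itemize}
\item[(a)] For $\rho\ge3t$: it is unanimous and needs $3t$ exceptions.
\item[(b)] For $m<\rho+t$: it is citizen sovereign and needs $\rho-1$ exceptions.
\item[(c)] For $\rho=2t+2$: it is unanimous, has no guarantor and needs $\rho$ exceptions.
\item[(d)] For $\rho\ge2t+3$ and $m<\rho+2t$: it is citizen sovereign and has no guarantor.
\item[(e)] For $m\ge\binom{\rho}{t+1}+\rho$: every $\alpha_x$ takes at least $t+1$ values, and the rule needs $\rho$ exceptions.
\end{itemize}
\end{proposition}

\begin{proof}
If neither $x$ nor $p$ is exceptional, then the vote $v_d=p$ determines $\alpha_x(v)$. We use this throughout.

(a) Take $\alpha_{\mathit{TRI}}$ from Example~\ref{ex:tri}, and let $p\le3t$. The vote $v_1=p$ allows both $p$ and $\tau(p)$. For $d\ne1$, the vote $v_d=p$ allows $p$, and it allows another outcome when $v_1\notin\{p,\tau^{-1}(p)\}$. So either all $m\ge3t$ objects or all the categories $1,\dots,3t$ are exceptional.

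(b) Fix $c^*\in\mathcal C$. Put $\alpha_x(v)=v_2$ if $v_1=1$, and $\alpha_x(v)=c^*(x)$ otherwise. This rule is citizen sovereign. Individual $1$ puts at most $m-\rho+1\le t$ objects into category $1$, so the outcome differs from $c^*$ on at most $t$ objects, and the rule is a $t$-CAF. If $x$ and $p$ are not exceptional, then $(d,p)\ne(1,1)$, and a vector with $v_d=p$ and $v_1\ne1$ shows that $\pi(p)=c^*(x)$. So either all objects or at least $\rho-1$ categories are exceptional.

(c) Read categories modulo $\rho$, and let $\alpha_x(v)$ be the member of $\{v_1,v_1+1\}$ that has the parity of $v_2$. This rule is unanimous. No two cyclically consecutive categories are both empty. So $t+1$ empty categories would have to form a parity class, which is impossible since individual $2$ uses both parities. Thus the rule is a $t$-CAF. A vote of individual $1$ allows outcomes of both parities, so it never forces the set of even categories. A vote of anyone else allows a whole parity class, so it never forces $\{1,\dots,t+1\}$. Hence there is no guarantor. Also, no single vote determines an outcome, so $\rho$ exceptions are needed.

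(d) Put $e_p=\{p,p+1\}$ for $p\le2t$, and $e_{2t+1}=e_{2t}$. If $v_1>2t+1$, let $\alpha_x(v)=v_1$. Otherwise let $\alpha_x(v)$ be the even member of $e_{v_1}$ if $v_2=1$, and the odd member if $v_2\ne1$. This rule is citizen sovereign. The empty categories lie in $\{1,\dots,2t+1\}$ and no two are consecutive. So there are at most $t$ of them unless they form $G=\{1,3,\dots,2t+1\}$. That would require individual $2$ to put at least $2t+1$ objects into category $1$, whereas she puts at most $m-\rho+1\le2t$ there. Thus the rule is a $t$-CAF. No single vote forces $G$, because each of $v_2=1$ and $v_1=\rho$ gives an outcome outside $G$.

(e) For each $(t+1)$-set $G$, devote to $G$ one object $x$, with $\alpha_x$ any mapping onto $G$. This makes the rule a $t$-CAF. For the other objects, of which there are at least $\rho$, put $\alpha_x(v)=v_1+v_2$ modulo $\rho$. No single vote determines their outcome, so either all of them or all categories are exceptional.
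\end{proof}

Part (a) shows that the bound $3t$ in Theorem~\ref{thm:main} is optimal, and part (c) with $t=1$ shows that $(\rho,t)=(4,1)$ has to be excluded. For $\rho\ge3t+2$, part (b) shows that the conclusion fails when $m<\rho+t$. For $\rho>3t$, part (e) shows that $t+2$ cannot be replaced by $t+1$ in weak sovereignty. By (c) and (d), when $t\ge1$ Theorem~\ref{thm:char} extends neither to $\rho=2t+2$ nor to $m<\rho+2t$.

\section{Concluding remarks}\label{sec:remarks}

\citet{chos} trace the impossibility to a conflict between independence and surjectivity. Within its range, Theorem~\ref{thm:main} measures this conflict: each category that society may leave empty removes at most three objects or categories from the dictator's control. What is new here is the case $t\ge1$. For $t=0$ our theorems are contained in Theorem 1.14 of \citet{filmus}, which also covers constant mappings $\alpha_x$ and the case $m=\rho\ge3$, the latter going back to \citet{falik}. The quantitative theorem of \citet{filmus} bounds how often surjectivity fails, while we bound how badly it fails. Neither hypothesis implies the other.

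Several ingredients of our proofs have precedents. The form of the guarantor condition, and its derivation from Hall's theorem, appear for a single individual and $t=0$ in Lemma 3.2 of \citet{filmus}. That paper also uses the observation that equal entries of a matrix are confined to a row or a column, as in our Lemma~\ref{lem:core}. The plan of shrinking a winning coalition to a singleton is that of \citet{maniquet}. Filmus passes from one individual to many through a general reduction, which \citet{promise} extends to outcomes that obey a weaker constraint than the votes. These reductions concern settings in which every rule depends on a single individual or is consistent by virtue of its ranges alone. The rule $\alpha_{\mathit{TRI}}$ is of neither kind, which is why Lemma~\ref{lem:key} works with coalitions directly.

Related structures occur in the study of approximate colouring, where one mapping is used for all objects. \citet{bg} analyse colourings of powers of a complete graph with some spare colours, which resemble our residual array. \citet{gs} study mappings that turn surjective inputs into outputs that are surjective on a smaller set of colours, and show that a bounded number of coordinates can fix their value. Within social choice, \citet{fks} relax the collective outcome in another way: every category is still used, but an object may belong to several categories.

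Some cases remain open. For $t\ge1$ and $\rho\ge10t$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}(b) decide the bound $3t$ for every number of objects except $m=\rho+t$. For smaller $\rho$, the term $11t$ comes from our proof and we do not claim that it is necessary. For $t\ge1$ and $\rho\ge2t+3$, Theorem~\ref{thm:char} and Proposition~\ref{prop:sharp}(d) leave only $m=\rho+2t$ undecided. Finally, we have not described the independent $t$-CAFs that fail weak sovereignty, of which Proposition~\ref{prop:sharp}(e) gives one example.

\end{document}
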